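# ADAPTIVE ESTIMATION ON ANISOTROPIC HÖLDER SPACES THROUGH A WINDOW

Claude

*Autonomous unpublished manuscript*

## The threshold one half

**Abstract**

A function of $d\ge2$ variables is observed in Gaussian white noise of level $\varepsilon$, but only on a known set $\Omega$. We estimate its value at a point without knowing its anisotropic Hölder smoothness, apart from an upper bound. When $\Omega$ is a neighbourhood of the point, Klutchnikoff showed that adaptation costs a logarithmic factor. We determine what proportion of the neighbourhood guarantees this result.

Let $\theta$ be the lower limit of the proportion that $\Omega$ occupies in small axis-parallel boxes centred at the point. If $\theta>0$, each class keeps its usual minimax rate. If $\theta>1/2$, Klutchnikoff's adaptive rate is attained. The threshold is sharp. We construct an open set with $\theta=1/2$ on which the union of any two classes is as hard as the class with the coordinatewise minimum of their smoothnesses, along a sequence of noise levels and up to a factor $\varepsilon^{o(1)}$. We characterize the exponents attainable on this set. For suitable pairs of classes, a polynomial loss also occurs at all small noise levels at a boundary point of a locally $C^k$ domain, for any finite $k$ and $d\ge3$.

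## 1 Introduction

### 1.1 Model

Let $d\ge2$ and $D=(-1,1)^d$. A *window* is a Borel set $\Omega\subset D$, known to the statistician. We observe

$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in\Omega,$$

where $W$ is a Gaussian white noise. Thus the available statistics are $X_\varepsilon(K)=\int_\Omega K\,dX_\varepsilon$ for $K\in\mathbf L^2(\Omega)$. The signal is defined and smooth on the whole cube, and the part outside $\Omega$ is hidden, as in an image with missing pixels. We estimate $f(0)$. The origin need not be interior to $\Omega$.

The signal belongs to an anisotropic Hölder space $H(\beta,L)$, with

$$(\beta,L)\in\mathfrak J=\mathcal B\times[l_*,l^*],\qquad \mathcal B=\prod_{i=1}^d(0,b_i].$$

The bounds $b_i>0$ and $0<l_*<l^*$ are arbitrary and fixed.

### 1.2 Minimax approach

Fix $q>0$. For an estimator $\tilde f$ and a class $\mathcal F$, put

$$R_\varepsilon(\tilde f,\mathcal F)=\sup_{f\in\mathcal F}\big(\mathbf E_f|\tilde f-f(0)|^q\big)^{1/q},\qquad R^*_\varepsilon(\mathcal F)=\inf_{\tilde f}R_\varepsilon(\tilde f,\mathcal F).$$

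When $\Omega=D$, the minimax rate on $H(\beta,L)$ is

$$N_\varepsilon(\beta,L)=L(\varepsilon/L)^{\nu(\beta)},\qquad \nu(\beta)=\frac{2\bar\beta}{2\bar\beta+1},\qquad \frac1{\bar\beta}=\sum_{i=1}^d\frac1{\beta_i}.$$

Inequalities between vectors, and the operations $\wedge$ and $\vee$, are coordinatewise. If $\beta$ and $\beta'$ are not comparable, then $\nu(\beta\wedge\beta')<\nu(\beta)\wedge\nu(\beta')$.

### 1.3 Adaptive point of view

Lepski [13] discovered that an unknown smoothness costs a logarithm in pointwise estimation. Klutchnikoff [11, 12] found the corresponding rate for the anisotropic scale on the cube: roughly, $\varepsilon$ becomes $\varepsilon\sqrt{\ln(1/\varepsilon)}$. If $\bar\beta$ is known, it becomes only $\varepsilon\sqrt{\ln\ln(1/\varepsilon)}$; see [11, Section 1.4] and [8].

Anisotropic classes are not nested. The procedures of [8, 10, 11] therefore compare two estimators through a third, auxiliary one. If the first two use a thin horizontal box and a thin vertical box, the third uses the large box that they span. So adaptation relies on data that neither minimax estimator needs.

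It is remarked in [11] that the cube can be replaced by an open set. For a fixed interior point this is a matter of localization. We ask what happens when the point is not interior, or when the constants must be uniform over windows.

In density estimation, anisotropic adaptation in $\mathbf L^p$ up to the boundary of a cube is obtained in [2]. Pointwise estimation on complicated domains is studied in [3, 4]. The classes in [4] are isotropic, and its Remark 3 leaves an anisotropic extension open. Cai and Low [6] showed that adaptation between two non-nested convex classes can cost a power of $\varepsilon$. Their example has different smoothnesses to the left and right of the point. Here the classes are the standard ones, and the obstruction comes from the window.

### 1.4 Our results

Let $\theta(\Omega)$ be the lower density of $\Omega$ at $0$ with respect to centred axis-parallel boxes (Section 2.3).

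1. If $\theta(\Omega)>0$, all the minimax rates are unchanged. Adaptation over a totally ordered set of smoothnesses, such as the isotropic ones, costs at most a logarithm (Theorem 2).

2. If $\theta(\Omega)>1/2$, the non-asymptotic adaptive bound of [11] holds on all of $\mathfrak J$. No regularity of $\Omega$ is needed (Theorem 1).

3. There is an open window with $\theta(\Omega)=1/2$ on which adaptation between *any* two non-comparable smoothnesses costs a power of $\varepsilon$, along a sequence of noise levels. On this window, rates $\varepsilon^{r(\beta)-o(1)}$ are simultaneously attainable if and only if
$$r(\beta)\wedge r(\beta')\le\nu(\beta\wedge\beta')\quad\text{for all }\beta,\beta'.$$
At the level of exponents, no window of positive density is worse (Theorem 3 and Corollary 1).

4. For suitable pairs of classes, a polynomial loss occurs at all small noise levels on two triangles in the plane, and on a domain with locally $C^k$ boundary in dimension $d\ge3$. On these windows, no family of rates having limiting exponents is optimal in the sense of [11] (Theorem 4).

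## 2 Basic definitions

### 2.1 Admissibility and optimality

A family $\Psi=(\psi_\varepsilon(\varkappa))_{\varkappa\in\mathfrak J}$ is *admissible* on $\Omega$ if some estimators $\tilde f_\varepsilon$ satisfy

$$\limsup_{\varepsilon\to0}\ \sup_{\varkappa\in\mathfrak J}\ R_\varepsilon(\tilde f_\varepsilon,H(\varkappa))/\psi_\varepsilon(\varkappa)<\infty .$$

Following [11], an admissible family $\Phi=(\varphi_\varepsilon(\varkappa))$ is *optimal* if two conditions hold for every admissible $\Psi$:

- the set $\mathcal I_0(\Psi/\Phi)=\{\varkappa:\psi_\varepsilon(\varkappa)/\varphi_\varepsilon(\varkappa)\to0\}$ lies in a $d$-dimensional manifold of $\mathbf R^{d+1}$;
- on some nonempty open set of parameters $\varkappa'$, we have $(\psi_\varepsilon/\varphi_\varepsilon)(\varkappa)\,(\psi_\varepsilon/\varphi_\varepsilon)(\varkappa')\to\infty$ for all $\varkappa\in\mathcal I_0(\Psi/\Phi)$.

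We call a family *regular* if $\ln\psi_\varepsilon(\varkappa)/\ln\varepsilon$ converges for every $\varkappa$. Powers of $\varepsilon$ with logarithmic corrections are regular.

**Definition 1.** A function $r:\mathcal B\to[0,1]$ is an *attainable exponent* on $\Omega$ if some estimators satisfy $R_\varepsilon(\tilde f_\varepsilon,H(\beta,L))=O(\varepsilon^{r(\beta)-\eta})$ for every $(\beta,L)\in\mathfrak J$ and every $\eta>0$.

### 2.2 Anisotropic Hölder spaces

**Definition 2.** Let $m_i$ be the largest integer strictly below $\beta_i$. A function $f:\mathbf R^d\to\mathbf R$ with compact support in $D$ belongs to $H(\beta,L)$ if, for every $i$ and $x$, the function $v(y)=f(x+ye_i)$ satisfies

$$\sum_{s=0}^{m_i}\|v^{(s)}\|_\infty\le L,\qquad |v^{(m_i)}(y)-v^{(m_i)}(0)|\le L|y|^{\beta_i-m_i}\quad(y\in\mathbf R).$$

These functions belong to the space $\mathcal C$ of bounded continuous functions on $\mathbf R^d$. Put $m=\lceil\max_ib_i\rceil$. Throughout, a *polynomial* has degree at most $m$ in each variable. For $h\in(0,\infty)^d$, define a seminorm on $\mathcal C$ by

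$$\omega_h(f)=\max_i\ \sup_x\ \inf_{P}\ \sup_{|y|\le h_i}|f(x+ye_i)-P(y)|,$$

where $P$ runs over polynomials in one variable. It is nondecreasing in $h$. By Taylor's formula,

$$\omega_h(f)\le L\max_ih_i^{\beta_i}\qquad\text{for }f\in H(\beta,L).\tag{1}$$

### 2.3 Density of a window

Write $Q(h)=\prod_i[-h_i,h_i]$, and $|\cdot|$ for Lebesgue measure.

**Definition 3.** The *lower strong density* of $\Omega$ at the origin is

$$\theta(\Omega)=\liminf_{\max_ih_i\to0}\frac{|\Omega\cap Q(h)|}{|Q(h)|}.$$

The ratios $h_i/h_j$ are unrestricted. If $0<\theta<\theta(\Omega)$, there is $r_0\in(0,1)$ such that

$$|\Omega\cap Q(h)|\ge\theta\,|Q(h)|\qquad\text{for all }h\in(0,r_0]^d.\tag{D}$$

In all upper bounds, $C$ denotes a constant depending only on $d,q,b,l_*,l^*,\theta,r_0$. Its value may change from line to line.

## 3 Our goal

For $\varepsilon\le l_*$ and $(\beta,L)\in\mathfrak J$, we have $N_\varepsilon(\beta,L)\ge N_\varepsilon(b,l_*)$. Set

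$$\rho_\varepsilon(\beta,L)=\Big(1+2\ln\frac{N_\varepsilon(\beta,L)}{N_\varepsilon(b,l_*)}\Big)^{1/2},\qquad \varphi_\varepsilon(\beta,L)=L\Big(\frac{\varepsilon\rho_\varepsilon(\beta,L)}{L}\Big)^{\nu(\beta)}.$$

From now on, $\Phi$ denotes this family. Up to constant factors, it is the family shown to be optimal on $D$ in [11, Theorems 1 and 2].

We want to know which densities guarantee that $\Phi$ is admissible. For smaller positive densities, the exponents that can be guaranteed will be those satisfying the pairwise condition

$$r(\beta)\wedge r(\beta')\le\nu(\beta\wedge\beta')\qquad\text{for all }\beta,\beta'\in\mathcal B.\tag{P}$$

Taking $\beta=\beta'$ shows that (P) implies $r\le\nu$.

## 4 Adaptive procedure

### 4.1 Kernels

The second part of the following proposition replaces the auxiliary estimator.

**Proposition 1.** *Assume (D) with $\theta>0$, and let $h,h'\in(0,r_0]^d$.*

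*(a) There is $K_h\in\mathbf L^2(\Omega)$ such that, for all $f\in\mathcal C$,*
$$\|K_h\|_2\le C|Q(h)|^{-1/2},\qquad\Big|\int_\Omega K_hf-f(0)\Big|\le C\omega_h(f).$$

*(b) If $\theta>1/2$, there is $K_{h,h'}=K_{h',h}\in\mathbf L^2(\Omega)$ such that, for all $f\in\mathcal C$,*
$$\|K_{h,h'}\|_2\le C\big(|Q(h)|\wedge|Q(h')|\big)^{-1/2},\qquad\Big|\int_\Omega K_{h,h'}f-f(0)\Big|\le C\big(\omega_h(f)\wedge\omega_{h'}(f)\big).$$

Thus one kernel has the better of the two bias bounds and the worse of the two variance bounds.

### 4.2 Collection of estimators

Assume (D) with $\theta>1/2$. For $k\in\mathbf N^d$, put $|k|=\sum_ik_i$ and $h^{(k)}_i=r_02^{-k_i}$. Let

$$a_0=N_\varepsilon(b,l_*),\qquad k^*_i=\frac1{b_i}\log_2\frac{l_*}{a_0}.$$

Let $\mathcal Z$ be the finite set of pairs $j=(n,k)\in\mathbf N\times\mathbf N^d$ such that $n\le\lceil\log_2(l^*/a_0)\rceil$ and

$$k_i\ge k_i^*-\frac n{b_i}\quad(1\le i\le d),\qquad \varepsilon^2\,2^{|k|}(n+1)\le2^{d+1}(2^na_0)^2.\tag{2}$$

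We call $n_j=n$ the *level* of $j$. For $j=(n,k)$ and $l=(n',k')$, set

$$S_j=2^{n_j}a_0,\qquad T_{jl}=X_\varepsilon\big(K_{h^{(k)},h^{(k')}}\big).$$

### 4.3 Procedure

With the constant $\Lambda$ of Lemma 3 below, define

$$\hat T=\min_{j\in\mathcal Z}\ \max_{l\in\mathcal Z}\ \big(T_{jl}+\Lambda S_j-\Lambda S_l\big).\tag{3}$$

The estimator $\hat f_\varepsilon$ is the projection of $\hat T$ onto $[-l^*,l^*]$.

### 4.4 Comments

- Combining pairwise linear statistics by a minimum and a maximum is an idea used by Juditsky and Nemirovski [9]. The restriction to few bandwidths at low levels follows [11]. It avoids any loss in order at $(b,l_*)$.

- The kernels depend on $\Omega$ and are not explicit. They are obtained by duality from a bound on a between-class modulus, as in Donoho [7] and Cai and Low [6]. Our contribution is this bound, under a density assumption alone.

### 4.5 Upper bounds

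For $0<\gamma\le\bar b$, let $\mathcal F(\gamma)$ be the union of the classes $H(\beta,l^*)$ with $\beta\in\mathcal B$ and $\bar\beta=\gamma$.

**Theorem 1.** *Assume (D) with $\theta>1/2$. For all $\varepsilon\le l_*$ and all $(\beta,L)\in\mathfrak J$,*
$$R_\varepsilon(\hat f_\varepsilon,H(\beta,L))\le C\varphi_\varepsilon(\beta,L).$$
*Moreover, for $0<\gamma\le\bar b$ and small $\varepsilon$,*
$$R^*_\varepsilon(\mathcal F(\gamma))\le C\big(\varepsilon\sqrt{\ln\ln(1/\varepsilon)}\big)^{2\gamma/(2\gamma+1)}.$$

**Remark 1.** A family admissible on $\Omega$ is admissible on $D$. Hence the optimality of $\Phi$ proved in [11] carries over to every window with $\theta(\Omega)>1/2$.

**Theorem 2.** *Assume (D) with $\theta>0$.*

*(i) For $\mu\in\mathcal B$ and $\varepsilon\le1$, one estimator has risk at most $C\varepsilon^{\nu(\mu)}$ on every $H(\beta,L)$ with $(\beta,L)\in\mathfrak J$ and $\beta\ge\mu$. Moreover, $R_\varepsilon^*(H(\beta,L))\asymp\varepsilon^{\nu(\beta)}$ for each $(\beta,L)\in\mathfrak J$.*

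*(ii) Let $r:\mathcal B\to[0,1]$ satisfy (P). For small $\varepsilon$, one estimator $\tilde f_\varepsilon$ satisfies*
$$R_\varepsilon(\tilde f_\varepsilon,H(\beta,L))\le C\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big)^{r(\beta)}\qquad\text{for all }(\beta,L)\in\mathfrak J.$$

**Remark 2.** Condition (P) holds if $r=\nu$ on a totally ordered subset of $\mathcal B$ and $r=0$ elsewhere. So isotropic adaptation has at most a logarithmic price at every positive density.

## 5 Optimality of the threshold

### 5.1 Results

Fix $L\in[l_*,l^*]$ and write $R_\varepsilon^*(\beta,\beta')=R^*_\varepsilon(H(\beta,L)\cup H(\beta',L))$.

**Theorem 3.** *(i) Let $0<\theta<1/2$, and let $\beta,\beta'\in\mathcal B$ be non-comparable. There is $c>0$ such that, for every $\varepsilon\le1$, some open window $\Omega_\varepsilon$ satisfies (D) for every $r_0<1$ and gives*
$$R_\varepsilon^*(\beta,\beta')\ge c\,\varepsilon^{\nu(\beta\wedge\beta')}.$$
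*This window contains $0$ and is a union of at most three convex polytopes.*

*(ii) There is a fixed open window $\Omega_{1/2}$, with $\theta(\Omega_{1/2})=1/2$, such that for all $\beta,\beta'\in\mathcal B$ and all $\eta>0$,*
$$\limsup_{\varepsilon\to0}\ \varepsilon^{-\nu(\beta\wedge\beta')-\eta}\,R^*_\varepsilon(\beta,\beta')=\infty.$$

**Corollary 1.** *(a) If $\theta(\Omega)>1/2$, an exponent $r$ is attainable if and only if $r\le\nu$.*

*(b) The following are equivalent: $r$ is attainable on $\Omega_{1/2}$; $r$ is attainable on every window with $\theta(\Omega)>0$; $r$ satisfies (P).*

*(c) On $\Omega_{1/2}$, for $0<\gamma<\bar b$,*
$$\liminf_{\varepsilon\to0}\frac{\ln R^*_\varepsilon(\mathcal F(\gamma))}{\ln\varepsilon}=\frac{2\gamma'}{2\gamma'+1},\qquad\text{where}\quad\frac1{\gamma'}=\frac2\gamma-\frac1{\bar b}.$$

The window $\Omega_{1/2}$ has structure at infinitely many scales. At smaller densities, much simpler windows cause a polynomial loss. Fix an integer $p\ge2$ and put

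$$\Omega_\triangle=\begin{cases}\{x\in D:\ x_1x_2>0,\ x_2<x_1\}&\text{if }d=2,\\[2pt] \{x\in D:\ x_3>(x_2-x_1)_+^p+(-x_1x_2)_+^p\}&\text{if }d\ge3.\end{cases}$$

The first set is a union of two triangles. The second is the part of the cube above the graph of a $C^{p-1}$ function.

**Theorem 4.** *We have $\theta(\Omega_\triangle)=1/4$ if $d=2$, and $\theta(\Omega_\triangle)\ge1/8$ if $d\ge3$. Let $\mu\in\mathcal B$ satisfy $\mu_1=\mu_2<b_1\wedge b_2$, and also $\mu_3\le\mu_1/(2p)$ if $d\ge3$. Put*
$$\beta=(b_1,\mu_2,\mu_3,\dots,\mu_d),\qquad\beta'=(\mu_1,b_2,\mu_3,\dots,\mu_d).$$
*Then, on $\Omega_\triangle$, as $\varepsilon\to0$,*
$$R^*_\varepsilon(\beta,\beta')\asymp\varepsilon^{\nu(\mu)},\qquad\text{with }\nu(\mu)<\nu(\beta)\wedge\nu(\beta').$$
*No regular family is optimal on $\Omega_\triangle$.*

### 5.2 Comments

Take $d=2$ and $b=(2,2)$. On the two triangles, each of the smoothnesses $(2,\frac12)$ and $(\frac12,2)$ has its usual rate $\varepsilon^{4/9}$. Their union has rate $\varepsilon^{1/3}$.

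The change is especially large when $\bar\beta=\gamma$ is known. Above the threshold, an unknown anisotropy costs at most an iterated logarithm. At the threshold it can reduce the effective smoothness to $\gamma'$, which is close to $\gamma/2$ when $\bar b$ is large, in every dimension.

The threshold is sharp as a condition on density. It is not necessary for a particular window. For example, $\Omega=(0,1)^d$ has density $2^{-d}$. If $K_h$ is a one-sided product kernel of order $m$, then $K_h+K_{h'}-K_h*K_{h'}$ has the properties of Proposition 1(b) on this window, and the proof of Theorem 1 applies.

The lower bound in Theorem 3(ii) holds along a sequence of noise levels, which suffices to exclude admissibility of $\Phi$. We do not determine the largest density at which a fixed window can cause a polynomial loss at *all* small noise levels. In the plane it lies between $1/4$ and $1/2$.

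## 6 Proof of Theorems 1 and 2

### 6.1 Introduction

The origin of the number $1/2$ is easiest to see in the plane. Let $f$ be nearly constant along rows and $g$ nearly constant along columns, and suppose they nearly agree on $\Omega$. We must show that $f(0)$ is close to $g(0)$.

Regard $\Omega$ as a bipartite graph between rows and columns. A graph of density above $1/2$ has a component containing more than half of the rows and more than half of the columns. The central row meets more than half of the columns, so it is attached to this component. The same holds for the central column.

The proof makes this argument quantitative and replaces constants by polynomials.

### 6.2 Lemmas

The lemmas are proved in the Appendix. On any box, $\lambda$ denotes the uniform probability measure.

**Lemma 1.** *Let $Q$ be a box of dimension at most $d$, let $N$ be the dimension of the space of polynomials on $Q$, and let $0<\eta<1$. There are a Borel set $\mathcal G\subset Q^N$ and a constant $M=M(\eta,m,d)$ with the following properties.*

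*(a) For $z\in\mathcal G$ there are polynomials $\ell_1^z,\dots,\ell_N^z$, with $\sum_i|\ell_i^z|\le M$ on $Q$, such that $P=\sum_iP(z_i)\ell_i^z$ for every polynomial $P$.*

*(b) If $E\subset Q$ and $\lambda(E)\ge\eta$, then $\lambda(\mathcal G\cap E^N)\ge\eta^N/2$. In particular, every polynomial satisfies*
$$\sup_Q|P|\le M\sup_E|P|.\tag{4}$$

Inequality (4) is a crude form of the Remez inequality of [5].

**Lemma 2.** *Let $X,Y$ be boxes whose dimensions are positive and sum to $d$. Let $F,G:X\times Y\to\mathbf R$ be such that every $F(\cdot,y)$ and every $G(x,\cdot)$ is a polynomial. Suppose that $|F-G|\le\tau$ on a Borel set $E\subset X\times Y$ with $\lambda(E)\ge\theta>1/2$.*

*Then there are a polynomial $\Pi$ and Borel sets $X_0\subset X$, $Y_0\subset Y$, with $\lambda(X_0)>1/2$ and $\lambda(Y_0)>1/2$, such that*
$$|F-\Pi|\le C\tau\ \text{ on }X\times Y_0,\qquad|G-\Pi|\le C\tau\ \text{ on }X_0\times Y.$$
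*Here $C$ depends only on $\theta,m,d$.*

This is a real, approximate analogue of the bivariate low-degree test over finite fields of Arora and Safra [1] and Polishchuk and Spielman [14]. The idea of interpolating from a few columns comes from that subject.

**Lemma 3.** *Let $A\ge1$ and $a_0>0$. Let $\mathcal Z$ be a nonempty finite set with levels $n_j\in\mathbf N$, and put $S_j=2^{n_j}a_0$. Assume that:*

- *$\#\{j:n_j\le n\}\le A^{n+1}$ for every $n\in\mathbf N$;*
- *$T_{jl}=T_{lj}$ is Gaussian, with standard deviation at most $A\,2^na_0/\sqrt{n+1}$, where $n=n_j\vee n_l$.*

*There are $\Lambda$ and $C'$, depending only on $A$ and $q$, with the following property. If $\kappa\in\mathcal Z$ satisfies*
$$|\mathbf E_fT_{\kappa l}-f(0)|\le A\,(S_\kappa\vee S_l)\qquad\text{for all }l\in\mathcal Z,\tag{5}$$
*then the statistic (3) satisfies $\mathbf E_f|\hat T-f(0)|^q\le C'S_\kappa^q$.*

### 6.3 Proof of Proposition 1

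**Step 1: interpolation.** Let $\mathsf I_i$ be Lagrange interpolation in the $i$-th variable at $m+1$ equally spaced nodes of $[-h_i,h_i]$. Its operator norm for the uniform norm depends only on $m$, and it fixes polynomials. Hence $|f-\mathsf I_if|\le C\omega_h(f)$ wherever $|u_i|\le h_i$.

For a set $I$ of coordinates, a telescoping sum gives

$$\Big|f-\Big(\prod_{i\in I}\mathsf I_i\Big)f\Big|\le C\omega_h(f)\qquad\text{on }\{u:|u_i|\le h_i\text{ for }i\in I\}.\tag{6}$$

The interpolant is a polynomial in the variables of $I$ when the others are fixed.

**Step 2: duality.** Put $v=|Q(h)|\wedge|Q(h')|$. We claim that a kernel with the bounds in (b) exists as soon as, for all $f,g\in\mathcal C$,

$$|f(0)-g(0)|\le C\tau,\qquad\text{where }\tau=\omega_h(f)+\omega_{h'}(g)+v^{-1/2}\|f-g\|_{\mathbf L^2(\Omega)}.\tag{7}$$

Equip $\mathcal C\times\mathcal C\times\mathbf L^2(\Omega)$ with the seminorm

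$$(f,g,w)\mapsto C\big(\omega_h(f)+\omega_{h'}(g)+v^{-1/2}\|w\|_2\big).$$

By (7), it dominates the linear form $f(0)-g(0)$ on the subspace $\{w=(f-g)|_\Omega\}$. The Hahn–Banach theorem gives linear forms $\ell,\ell'$ on $\mathcal C$ and $K\in\mathbf L^2(\Omega)$ such that

$$f(0)-g(0)=\ell(f)+\ell'(g)+\int_\Omega K(f-g),$$

with $|\ell|\le C\omega_h$, $|\ell'|\le C\omega_{h'}$ and $\|K\|_2\le Cv^{-1/2}$. Taking $g=0$, and then $f=0$, gives the two bias bounds. We choose one kernel for each unordered pair.

**Step 3: proof of (a).** Let $h=h'$. By (D) and Chebyshev's inequality, $|f-g|\le C\tau$ on a subset of $Q(h)$ of relative measure at least $\theta/2$. By (6), $f-g$ is within $C\tau$ of a polynomial on all of $Q(h)$. Inequality (4) bounds this polynomial by $C\tau$ on $Q(h)$. This proves (7) for $h=h'$, and hence (a).

**Step 4: proof of (b).** If $h$ and $h'$ are comparable, take $K_{h\wedge h'}$. Otherwise both $I=\{i:h_i\ge h_i'\}$ and its complement $J$ are nonempty. Writing points as $(x,y)\in\mathbf R^I\times\mathbf R^J$, we have

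$$Q(h)=X\times Y',\qquad Q(h')=X'\times Y,\qquad Q(h\vee h')=X\times Y,$$

with $X'\subset X$ and $Y'\subset Y$. Let $\theta'=(\theta+1/2)/2$ and

$$E=\{u\in\Omega:\ |f(u)-g(u)|\le(\theta-\theta')^{-1/2}\tau\}.$$

Chebyshev's inequality gives $|\Omega\setminus E|\le(\theta-\theta')v$. So $E$ occupies a proportion at least $\theta'>1/2$ of each of the three boxes.

By (6), there is a function $F$, polynomial in $x$, within $C\tau$ of $f$ on $X\times Y$. There is likewise a function $G$, polynomial in $y$, within $C\tau$ of $g$ on $X\times Y$. Thus $|F-G|\le C\tau$ on $E\cap(X\times Y)$. Let $\Pi,X_0,Y_0$ be given by Lemma 2.

By (6) again, some polynomial $P$ is within $C\tau$ of $f$ on $Q(h)$. The set $E\cap(X_0\times Y')$ has relative measure at least $\theta'-1/2$ in $Q(h)$. On this set,

$$|P-\Pi|\le|P-f|+|f-g|+|g-G|+|G-\Pi|\le C\tau.$$

By (4), a bound $C\tau$ holds on all of $Q(h)$. Therefore $|f(0)-\Pi(0)|\le C\tau$.

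The same argument on $E\cap(X'\times Y_0)\subset Q(h')$ gives $|g(0)-\Pi(0)|\le C\tau$. This proves (7). ∎

### 6.4 Proof of Theorem 1

We use the equivalence

$$a=L(\varepsilon\rho/L)^{\nu(\beta)}\iff(L/a)^{1/\bar\beta}=\big(a/(\varepsilon\rho)\big)^2.\tag{8}$$

**The assumptions of Lemma 3.** By (8), $\sum_ik^*_i=2\log_2(a_0/\varepsilon)$. In particular, $(0,\lceil k^*\rceil)\in\mathcal Z$.

For $(n,k)\in\mathcal Z$, condition (2) shows that the numbers $k_i-k_i^*+n/b_i$ are nonnegative, with sum at most $(2+1/\bar b)n+d+1$. So there are at most $C(n+1)^d$ indices of level $n$.

The bound on standard deviations follows from Proposition 1(b) and (2), because $2^n/\sqrt{n+1}$ increases with $n$.

**Choice of $\kappa$.** Let $f\in H(\beta,L)$, and write $\rho=\rho_\varepsilon(\beta,L)$ and $a=\varphi_\varepsilon(\beta,L)\ge a_0$. If $a\ge L$, the error of $\hat f_\varepsilon$ is at most $2l^*\le(2l^*/l_*)a$.

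Suppose now that $a<L$, and define $\kappa=(n,k)$ by

$$n=\Big\lceil\log_2\frac a{a_0}\Big\rceil,\qquad k_i=\Big\lceil\frac1{\beta_i}\log_2\frac La\Big\rceil.$$

Then $k_i\ge b_i^{-1}\log_2(l_*/a)\ge k_i^*-n/b_i$. Next,

$$\ln(a/a_0)\le\tfrac12(\rho^2-1)+\ln\rho\le\rho^2-1,$$

so $n+1\le2+(\rho^2-1)/\ln2\le2\rho^2$. By (8), $2^{|k|}\le2^d(a/(\varepsilon\rho))^2$. These inequalities give (2), so $\kappa\in\mathcal Z$.

By (1), $\omega_{h^{(k)}}(f)\le a\le S_\kappa$. Proposition 1(b) therefore gives (5), with $A$ depending only on the parameters allowed for $C$. Since $S_\kappa\le2a$ and the projection does not increase the error, Lemma 3 proves the first assertion.

**The class $\mathcal F(\gamma)$.** For small $\varepsilon$, use instead

$$n=\lceil\log_2\ln(1/\varepsilon)\rceil,\qquad a=(\varepsilon\sqrt{n+1})^{2\gamma/(2\gamma+1)}<1,\qquad a_0=2^{-n}a.$$

Take as indices all $k\in\mathbf N^d$ with $|k|\le\gamma^{-1}\log_2(1/a)+d$. Give them all the level $n$, and define $T_{jl}$ as before.

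Since $\gamma^{-1}\log_2(1/a)\le2\log_2(1/\varepsilon)$, there are at most $C2^{dn}$ indices. The standard deviations are at most $C\varepsilon a^{-1/(2\gamma)}=Ca/\sqrt{n+1}$.

If $f\in H(\beta,l^*)$ and $\bar\beta=\gamma$, then $k_i=\lceil\beta_i^{-1}\log_2(1/a)\rceil$ defines an index with $\omega_{h^{(k)}}(f)\le l^*a$. Lemma 3 bounds the risk by $Ca$. ∎

### 6.5 Proof of Theorem 2

**(i)** Put $a=\varepsilon^{\nu(\mu)}$ and $h_i=r_0a^{1/\mu_i}$. By (1) and Proposition 1(a), $X_\varepsilon(K_h)$ has bias at most $Ca$ whenever $\beta\ge\mu$. Its standard deviation is at most $C\varepsilon a^{-1/(2\bar\mu)}=Ca$. The matching lower bound for one class is classical and is recalled in Section 7.1.

**(ii)** Let $\tilde\varepsilon=\varepsilon\sqrt{\ln(1/\varepsilon)}$ and $n_0=\lceil\log_2(1/\varepsilon)\rceil$. Take $\varepsilon$ so small that $\varepsilon\le\tilde\varepsilon<1$. To each $\beta$ associate

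$$u(\beta)=\lfloor r(\beta)\log_2(1/\tilde\varepsilon)\rfloor,\qquad k_i(\beta)=\lceil u(\beta)/\beta_i\rceil.$$

Let $\mathcal Z$ be the set of pairs $(u(\beta),k(\beta))$ that occur. Since $r(\beta)\le\nu(\beta)\le1\wedge2\bar\beta$, we have $u\le n_0$ and $|k|\le2n_0+d$. Hence $\#\mathcal Z\le C(n_0+1)^{d+1}$.

For each $j\in\mathcal Z$, choose a smoothness $\beta^j$ that produces it, and write $u_j=u(\beta^j)$. Set

$$a_0=2^{-2n_0},\qquad n_j=2n_0-u_j\in[n_0,2n_0].$$

Then $S_j=2^{-u_j}$, and the counting assumption of Lemma 3 holds.

For $j,l\in\mathcal Z$, put

$$u=u_j\wedge u_l,\qquad\mu=\beta^j\wedge\beta^l,\qquad h_i=r_02^{-1-u/\mu_i},\qquad T_{jl}=X_\varepsilon(K_h).$$

Condition (P) gives $u\le\nu(\mu)\log_2(1/\tilde\varepsilon)$, that is, $\tilde\varepsilon\,2^{u/(2\bar\mu)}\le2^{-u}$. So the standard deviation of $T_{jl}$ is at most

$$C\varepsilon\,2^{u/(2\bar\mu)}\le\frac{C2^{-u}}{\sqrt{\ln(1/\varepsilon)}}\le\frac{C\,(S_j\vee S_l)}{\sqrt{2n_0+1}}.$$

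Finally, let $f\in H(\beta,L)$ and $\kappa=(u(\beta),k(\beta))$. Since $\beta$ and $\beta^\kappa$ produce the same index, $|u_\kappa/\beta_i-u_\kappa/\beta^\kappa_i|\le1$. For the pair $(\kappa,l)$ we have $u\le u_\kappa$, and therefore

$$u/\beta_i\le1+u/\beta_i^\kappa\le1+u/\mu_i.$$

Thus $\omega_h(f)\le l^*2^{-u}$, which gives (5). Lemma 3 bounds the risk by $CS_\kappa\le2C\tilde\varepsilon^{\,r(\beta)}$. ∎

## 7 Proof of Theorems 3 and 4

### 7.1 Lemmas

Fix a smooth $\chi:\mathbf R\to[0,1]$ with compact support in $(-1,1)$ and $\chi(0)=1$. Fix a smooth $\sigma:\mathbf R\to[-1,1]$ equal to $-1$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.

**Lemma 4.** *(a) If $f,g\in\mathcal F$ and $\|f-g\|_{\mathbf L^2(\Omega)}\le\varepsilon$, then $R^*_\varepsilon(\mathcal F)\ge c_q|f(0)-g(0)|$, where $c_q=4^{-1/q}/2$.*

*(b) Let $v$ be smooth with compact support in $D$. Suppose that $\|\partial_i^sv\|_\infty\le Bw_i^{-s}$ for $0\le s\le m$ and all $i$, where $0<w_i\le1$. Then $av\in H(\beta,l_*)$ whenever $\beta\in\mathcal B$ and $0\le a\le l_*\min_iw_i^{\beta_i}/(2mB)$.*

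For example, take $\alpha=\varepsilon^{\nu(\beta)}$, $f(x)=c\alpha\prod_i\chi(x_i\alpha^{-1/\beta_i})$ with $c$ small, and $g=0$. This proves the lower bound in Theorem 2(i).

Our building block consists of two opposite quadrants whose common corner is slightly off the origin, together with a small central box. Let $(I,J)$ be a partition of the coordinates into nonempty sets. For $h\in(0,1]^d$ and $0<\delta\le1/2$, put

$$U(x)=\sum_{i\in I}\frac{x_i}{h_i},\qquad V(x)=\sum_{j\in J}\frac{x_j}{h_j},$$

$$O(I,h,\delta)=\operatorname{int}Q(h/\delta)\ \cup\ \{U>1+\delta,\ V>-1+\delta\}\ \cup\ \{U<1-\delta,\ V<-1-\delta\}.$$

**Lemma 5.** *Every centred box $Q$ satisfies $|Q\setminus O(I,h,\delta)|\le(\frac12+5\delta)|Q|$.*

### 7.2 Proof of Theorem 3

**The two hypotheses.** Let $\beta,\beta'$ be non-comparable, and put $\mu=\beta\wedge\beta'$ and $I=\{i:\beta_i\ge\beta_i'\}$. Then $\mu=\beta'$ on $I$ and $\mu=\beta$ on $J$.

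Let $w\le1$ satisfy $\delta h_i\le w$ for all $i$. Consider any window such that

$$\Omega\cap[-w,w]^d\subset O(I,h,\delta).$$

Define

$$f(x)=a\,\sigma\Big(\frac{V(x)+1}\delta\Big)\prod_i\chi\Big(\frac{x_i}w\Big),\qquad g(x)=a\,\sigma\Big(\frac{U(x)-1}\delta\Big)\prod_i\chi\Big(\frac{x_i}w\Big).$$

The function $f/a$ satisfies the assumption of Lemma 4(b), with scale $w$ in the directions of $I$ and scale $\delta h_j$ in each direction $j\in J$. For $g/a$, the roles of $I$ and $J$ are exchanged. Hence $f\in H(\beta,l_*)$ and $g\in H(\beta',l_*)$ provided that

$$0<a\le c_0\min\Big(w^m,\ \min_i(\delta h_i)^{\mu_i}\Big),\tag{9}$$

where $c_0>0$ depends only on $l_*,m,\chi,\sigma$.

We have $f(0)=a$ and $g(0)=-a$. The functions agree on both quadrants and vanish outside $[-w,w]^d$. So, on $\Omega$, they differ only inside $Q(h/\delta)$. By Lemma 4(a), under (9),

$$2a\,|Q(h/\delta)|^{1/2}\le\varepsilon\quad\Longrightarrow\quad R^*_\varepsilon(\beta,\beta')\ge2c_qa.\tag{10}$$

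**Proof of (i).** Take

$$\delta=\tfrac15(\tfrac12-\theta),\qquad w=1,\qquad\alpha=\varepsilon^{\nu(\mu)},\qquad h_i=\alpha^{1/\mu_i},\qquad\Omega_\varepsilon=D\cap O(I,h,\delta).$$

Lemma 5 gives (D). Since $\alpha|Q(h/\delta)|^{1/2}=(2/\delta)^{d/2}\varepsilon$, both (9) and the premise of (10) hold for $a=c\alpha$, with $c>0$ independent of $\varepsilon$.

**Proof of (ii): construction.** Choose a sequence $(I_n,\mu^n)_{n\ge1}$ in which every pair formed by a nonempty proper set of coordinates and a positive rational vector occurs infinitely often. Put $\delta_n=1/(n+1)$ and $w_1=1/2$.

Given $w_n$, choose $\alpha_n>0$ so small that

$$\alpha_n\le(\delta_nw_n)^n,\qquad h_i^n:=\alpha_n^{1/\mu_i^n}\le\delta_nw_n\quad\text{for all }i,\tag{11}$$

and set $w_{n+1}=\min_ih^n_i$. Define

$$W_n=[-w_n,w_n]^d,\qquad\Xi_n=W_n\setminus O(I_n,h^n,\delta_n),\qquad\Omega_{1/2}=D\setminus\Big(\{0\}\cup\bigcup_n\Xi_n\Big).$$

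Each $\Xi_n$ is a compact subset of $W_n\setminus W_{n+1}$, and $w_n\to0$. Thus $\Omega_{1/2}$ is open. Moreover, $\Omega_{1/2}\cap W_n\subset O(I_n,h^n,\delta_n)$.

**Density.** Let $Q\subset W_N$ be a centred box. It does not meet $\Xi_n$ for $n<N$. For $n\ge N$, put $Q_n=Q\cap W_n$, which is again a centred box.

If $Q_n\subset Q(h^n/\delta_n)$, then $|Q\cap\Xi_n|=0$. Otherwise some half-side of $Q_n$ exceeds $w_{n+1}/\delta_n$, so $|Q_{n+1}|\le\delta_n|Q_n|$. In both cases, using Lemma 5 in the second,

$$|Q\cap\Xi_n|\le\frac{\frac12+5\delta_n}{1-\delta_n}\big(|Q_n|-|Q_{n+1}|\big).$$

Summing over $n\ge N$ gives

$$|Q\setminus\Omega_{1/2}|\le\frac{\frac12+5\delta_N}{1-\delta_N}\,|Q|.$$

Letting $N\to\infty$, we obtain $\theta(\Omega_{1/2})\ge1/2$.

**Lower bound.** For comparable $\beta,\beta'$, the assertion follows from Theorem 2(i). Otherwise take a subsequence along which $I_n=I$ and $\mu^n\to\mu$.

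Let $a_n$ be the right side of (9) for $(w_n,h^n,\delta_n)$, and put $\varepsilon_n=2a_n|Q(h^n/\delta_n)|^{1/2}$. By (11), both $\delta_n$ and $w_n$ are $\alpha_n^{o(1)}$. Hence

$$a_n=\alpha_n^{1+o(1)},\qquad\varepsilon_n=\alpha_n^{1+1/(2\bar\mu)+o(1)}\to0.$$

By (10), $R^*_{\varepsilon_n}(\beta,\beta')\ge\varepsilon_n^{\nu(\mu)+o(1)}$, as required.

For a non-comparable pair, this bound would contradict Theorem 1 if $\theta(\Omega_{1/2})>1/2$. So $\theta(\Omega_{1/2})=1/2$. ∎

### 7.3 Proof of Corollary 1

Part (a) follows from Theorems 1 and 2(i).

For (b), Theorem 2(ii) shows that (P) implies attainability on every window of positive density, and in particular on $\Omega_{1/2}$. Theorem 3(ii) shows that attainability on $\Omega_{1/2}$ implies (P).

For (c), let $\bar\beta=\bar\beta'=\gamma$. Then

$$\sum_i\frac1{\beta_i\wedge\beta_i'}=\frac2\gamma-\sum_i\frac1{\beta_i\vee\beta_i'}\le\frac2\gamma-\frac1{\bar b}=\frac1{\gamma'}.$$

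So the function equal to $2\gamma'/(2\gamma'+1)$ on $\{\bar\beta=\gamma\}$, and to $0$ elsewhere, satisfies (P). Theorem 2(ii) gives the upper bound on the risk.

Equality holds in the display when $\beta$ differs from $b$ only in its first coordinate and $\beta'$ only in its second. Theorem 3(ii), applied to this pair, gives the lower bound. ∎

### 7.4 Proof of Theorem 4

**Density.** Let $\Gamma=\{0<x_2<x_1\}\cup\{x_2<x_1<0\}\subset\mathbf R^2$. The first piece and the reflection of the second through the origin tile a quadrant, up to a null set. So $\Gamma$ fills exactly a quarter of every centred rectangle.

For $d\ge3$, the window contains $\{x\in D:(x_1,x_2)\in\Gamma,\ x_3>0\}$, which has density $1/8$.

**Rate.** Since $\beta\wedge\beta'=\mu$, the upper bound is Theorem 2(i). For the lower bound, let $\varepsilon\le1$, $\alpha=\varepsilon^{\nu(\mu)}$ and $h_i=\alpha^{1/\mu_i}$. Write $s=h_1=h_2$. If $d\ge3$, then $h_3\le s^{2p}$. Put

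$$\zeta(x)=\chi(x_1)\chi(x_2)\prod_{i\ge3}\chi(x_i/h_i),$$

$$f(x)=c\alpha\,\zeta(x)\,\sigma(x_2/s+2),\qquad g(x)=c\alpha\,\zeta(x)\,\sigma(x_1/s-2).$$

Then $f(0)-g(0)=2c\alpha$. For small $c$, Lemma 4(b) gives $f\in H(\tilde\beta,l_*)$ for every $\tilde\beta\le\beta$, and $g\in H(\tilde\beta',l_*)$ for every $\tilde\beta'\le\beta'$.

Let $x\in\Omega_\triangle$ with $\zeta(x)\ne0$. In every dimension, the definition of the window gives

$$x_2-x_1<s,\qquad x_1x_2>-s^2.$$

There are three cases.

- If $x_1\ge3s$, then $x_2>-s/3$, and both factors $\sigma$ equal $1$.
- If $x_2\le-3s$, then $x_1<s/3$, and both factors equal $-1$.
- Otherwise, $x_2<x_1+s$ forces $|x_1|<4s$ and $|x_2|<4s$.

Consequently,

$$\|f-g\|^2_{\mathbf L^2(\Omega_\triangle)}\le4c^2\alpha^2(8s)^2\prod_{i\ge3}(2h_i)=2^{d+6}c^2\varepsilon^2.$$

For small $c$, Lemma 4(a) yields

$$R^*_\varepsilon\big(H(\tilde\beta,l_*)\cup H(\tilde\beta',l_*)\big)\ge2c_qc\,\varepsilon^{\nu(\mu)}\qquad(\tilde\beta\le\beta,\ \tilde\beta'\le\beta').\tag{12}$$

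This proves the stated rate.

**No regular family is optimal.** Choose $t<1$ so close to $1$ that $\nu(t\beta)$ and $\nu(t\beta')$ exceed $\nu(\mu)$. Let

$$\mathcal U=\prod_i(t\beta_i,\beta_i)\times(l_*,l^*),$$

and define $\mathcal U'$ in the same way from $\beta'$.

Let $\Phi'$ be a regular admissible family, with limiting exponent $r(\varkappa)$. By (12), $r(\varkappa)\wedge r(\varkappa')\le\nu(\mu)$ for all $\varkappa\in\mathcal U$ and $\varkappa'\in\mathcal U'$. Hence $r\le\nu(\mu)$ throughout one of the two sets, say $\mathcal U$.

Let $\Psi$ equal $\varepsilon^{\nu(t\beta)}$ on $\mathcal U$ and $1$ elsewhere. It is admissible: take the estimator of Theorem 2(i) for $t\beta$ and project it onto $[-l^*,l^*]$. The set $\mathcal I_0(\Psi/\Phi')$ contains the nonempty open set $\mathcal U\subset\mathbf R^{d+1}$. So $\Phi'$ is not optimal. ∎

## A Proof of Lemma 1

Rescale $Q$ so that all its sides are $[-1,1]$. Let $\pi_1,\dots,\pi_N$ be the monomials, and put $\Delta(z)=\det(\pi_j(z_i))$. This is a nonzero polynomial in $z$, so its zero set is null.

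Choose $c>0$ with $\lambda\{|\Delta|<c\}\le\eta^N/2$, and let $\mathcal G=\{|\Delta|\ge c\}$. Cramer's rule gives (a) with $M=N\cdot N!/c$.

If $\lambda(E)\ge\eta$, then $\lambda(\mathcal G\cap E^N)\ge\eta^N-\eta^N/2$. Applying (a) at a point of this set gives (4). ∎

## B Proof of Lemma 2

Put $\eta=(\theta-1/2)/6$.

**Step 1: a finite list of polynomials for the rows.** Let $N$ and $\mathcal G$ be given by Lemma 1 for $X$ and $\eta$. Write $E_y=\{x:(x,y)\in E\}$. Call $y$ *heavy* if $\lambda(E_y)\ge\eta$. Say that $z\in X^N$ *serves* $y$ if $z\in\mathcal G\cap E_y^N$.

Choose an integer $T$ with $(1-\eta^N/2)^T\le\eta$. Draw $z^1,\dots,z^T$ independently and uniformly in $X^N$. By Lemma 1(b), a given heavy $y$ is served by none of them with probability at most $\eta$. By Fubini's theorem, we can fix a draw for which the unserved heavy $y$ have measure at most $\eta$.

Let $Y_j$ be the set of $y$ for which $j$ is the first index such that $z^j$ serves $y$. Discard the empty sets. The $Y_j$ are disjoint Borel sets. The part of $E$ outside $X\times\bigcup_jY_j$ has measure at most $2\eta$: at most $\eta$ from heavy rows, and at most $\eta$ from the others.

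Define

$$P_j(x,y)=\sum_{i=1}^N\ell_i^{z^j}(x)\,G(z_i^j,y).$$

This is a polynomial in $(x,y)$. If $y\in Y_j$, every point $(z_i^j,y)$ lies in $E$, and $F(x,y)=\sum_i\ell_i^{z^j}(x)F(z_i^j,y)$. Therefore

$$|F-P_j|\le C\tau\qquad\text{on }X\times Y_j.\tag{13}$$

**Step 2: the columns.** In the same way, we find at most $T'$ disjoint Borel sets $X_k\subset X$ and polynomials $P'_k$ such that

$$|G-P'_k|\le C\tau\qquad\text{on }X_k\times Y.\tag{14}$$

The part of $E$ outside $(\bigcup_kX_k)\times Y$ has measure at most $2\eta$. The numbers $T$ and $T'$ are bounded in terms of $\theta,m,d$.

**Step 3: a finite graph.** Form a bipartite graph on the indices $j$ and $k$, joining $j$ to $k$ when

$$\lambda\big(E\cap(X_k\times Y_j)\big)\ge\eta/(TT').$$

For an edge, (13) and (14) give $|P_j-P_k'|\le C\tau$ on $E\cap(X_k\times Y_j)$. By (4), such a bound holds on all of $X\times Y$. The graph has at most $T+T'$ vertices. Hence any two polynomials in the same connected component differ by at most $C\tau$ on $X\times Y$.

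**Step 4: a large component.** For a component $\mathfrak c$, let $x_{\mathfrak c}$ be the total measure of its sets $X_k$, and $y_{\mathfrak c}$ that of its sets $Y_j$. The blocks $X_k\times Y_j$ that are not edges contain at most measure $\eta$ of $E$ in total. Thus

$$\sum_{\mathfrak c}x_{\mathfrak c}y_{\mathfrak c}\ge\theta-5\eta>\frac12,\qquad\sum_{\mathfrak c}x_{\mathfrak c}\le1,\qquad\sum_{\mathfrak c}y_{\mathfrak c}\le1.$$

Some component therefore has $y_{\mathfrak c}>1/2$. For this component,

$$\frac12<x_{\mathfrak c}y_{\mathfrak c}+(1-x_{\mathfrak c})(1-y_{\mathfrak c})=\frac12+\frac12(2x_{\mathfrak c}-1)(2y_{\mathfrak c}-1),$$

so $x_{\mathfrak c}>1/2$ as well.

Let $X_0$ and $Y_0$ be the unions of its sets $X_k$ and $Y_j$, and let $\Pi$ be any of its polynomials. Step 3, (13) and (14) give the conclusion. ∎

## C Proof of Lemma 3

Define $t>0$ by $e^{t^2/2}=2^{q+1}A$, and put $\Lambda=A(1+t)$. Let

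$$\xi_l=T_{\kappa l}-\mathbf E_fT_{\kappa l},\qquad\xi^*=\max_l\big(|\xi_l|-At\,(S_\kappa\vee S_l)\big)_+.$$

By (5), $|T_{\kappa l}-f(0)|\le\Lambda(S_\kappa+S_l)+\xi^*$ for all $l$.

Taking $j=\kappa$ in (3) gives $\hat T\le f(0)+2\Lambda S_\kappa+\xi^*$. Taking $l=\kappa$ and using symmetry gives $\hat T\ge f(0)-2\Lambda S_\kappa-\xi^*$.

Let $Z$ be standard normal. A centred Gaussian variable $\xi$ with standard deviation at most $s$ satisfies, for $x\ge0$,

$$\mathbf E(|\xi|-xs)_+^q\le s^q\,\mathbf E(|Z|-x)_+^q\le s^qe^{-x^2/2}\,\mathbf E|Z|^q.$$

Group the indices $l$ according to $n=n_\kappa\vee n_l$. Apply this inequality with $s=A2^na_0/\sqrt{n+1}$ and $x=t\sqrt{n+1}$. We obtain

$$\mathbf E_f(\xi^*)^q\le(Aa_0)^q\,\mathbf E|Z|^q\sum_{n\ge0}A^{n+1}2^{qn}e^{-t^2(n+1)/2}\le(Aa_0)^q\,\mathbf E|Z|^q.$$

Since $a_0\le S_\kappa$, the lemma follows. ∎

## D Proof of Lemma 4

(a) The Kullback–Leibler divergence between the two laws is $\|f-g\|^2_{\mathbf L^2(\Omega)}/(2\varepsilon^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, under one of the two laws, any given estimator has error at least $|f(0)-g(0)|/2$ with probability at least $1/4$.

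(b) Since $m_i+1\le m$ and $w_i\le1$, we have $\sum_{s\le m_i}\|\partial_i^sv\|_\infty\le mBw_i^{-\beta_i}$. Also,

$$|\partial_i^{m_i}v(x+ye_i)-\partial_i^{m_i}v(x)|\le Bw_i^{-m_i}\min(2,|y|/w_i)\le2Bw_i^{-\beta_i}|y|^{\beta_i-m_i}.$$

Multiplying by $a$ gives both conditions of Definition 2. ∎

## E Proof of Lemma 5

If $Q\subset Q(h/\delta)$, the set $Q\setminus O(I,h,\delta)$ is null. Otherwise, let $x$ be uniform on $Q$.

The variables $U$ and $V$ are independent, and each is a sum of independent centred uniform variables. Their densities are even and log-concave, hence nonincreasing on $(0,\infty)$. In particular, they are at most $1$ outside $(-1/2,1/2)$. So each of the events $\{|U-1|\le\delta\}$ and $\{|V+1|\le\delta\}$ has probability at most $2\delta$.

Put $p_U=\mathbf P(|U|<1)$ and $p_V=\mathbf P(|V|<1)$. Some $x_i/h_i$ is uniform on an interval of length greater than $2/\delta$. Hence $U$ or $V$ has density at most $\delta/2$, and $p_Up_V\le\delta$.

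By symmetry and independence,

$$\mathbf P(U>1,V>-1)+\mathbf P(U<1,V<-1)=\frac{(1-p_U)(1+p_V)+(1+p_U)(1-p_V)}4=\frac{1-p_Up_V}2.$$

Removing the two strips leaves probability at least $\frac12-\frac\delta2-4\delta\ge\frac12-5\delta$. ∎
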